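# Limits of Noisy Sparse Interpolation from Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

*Saraf and Yekhanin proved that a $k$-sparse polynomial over $\mathbb F_q$, with known monomials and degree at most $(1-\delta)q$, is determined by its values at $O_\delta(k)$ random points, even when an adversary corrupts a small fraction of them. We ask how far the number of points can be reduced, in the worst case over all fields, as $k\to\infty$.*

- *As the noise rate tends to zero, the optimal number of points is $\frac{\ln(1/\delta)}{1-\delta}\,k$. For degree $q/2$ this is $k\ln 4$.*
- *For $\delta\le 1/2$ and noise rate $(1-\epsilon)\delta/2$, it is $\Theta(k\ln(1/\delta)/\epsilon^2)$. We find the leading constant for every $\epsilon$ as $\delta\to0$.*
- *For general linear codes of relative distance $\delta$, the best rate at which random restrictions are guaranteed relative distance $\eta$ is $\delta-(2+o(1))\eta$ as $\eta\to0$. The loss is twice what the Singleton bound suggests. For $\delta\le2/3$ and every $\eta<\delta$, we determine this rate within a factor of five.*

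## 1 Introduction

Fix a set $D\subseteq\{0,\dots,\lfloor(1-\delta)q\rfloor\}$ of size $k$. Let $C_D$ be the code formed by the evaluations on $\mathbb F_q$ of the polynomials whose monomial degrees lie in $D$. Such polynomials can be recovered from their values on a multi-set $S$, with an $\alpha$ fraction of errors, exactly when every nonzero word of $C_D$ is nonzero on more than a $2\alpha$ fraction of $S$.

Saraf and Yekhanin [14] showed that $O_\delta(k)$ random points suffice for $\alpha=\delta/16$, whatever the field. They deduced this from a theorem about all linear codes: restricting a code of relative distance $\delta$ to $O_\delta(k)$ random coordinates leaves any prescribed relative distance below $\delta/8$.

In this paper we study the limits of both statements. Let $R_{\rm lin}(\delta,\eta)$ be the largest rate $k/|S|$ at which random restrictions of all linear codes of relative distance $\delta$ keep relative distance $\eta$. Let $R_{\rm sp}(\delta,\eta)$ be the same quantity for the codes $C_D$. Definition 1 makes this precise. All our results concern uniformly random points and unique recovery. We do not address efficient decoding.

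### 1.1 Linear codes

A union bound over codewords gives rate $\Omega(\delta\epsilon^2/\log q)$ for $\eta=(1-\epsilon)\delta$. Later work on random puncturing, such as that of Rudra and Wootters [13] and of Guruswami and Mosheiff [5], reaches list decodability but starts from codes of distance close to $1-1/q$. Code sparsifiers [2, 8, 12] preserve all weights, and for binary linear codes they have size $O(k/\epsilon^2)$ [2]. However, their coordinates and weights are chosen by looking at the code.

The best bounds we know of for uniform samples over arbitrary fields are the following two. The rank argument of [14], with a union bound over the error positions, gives $R_{\rm lin}\ge\delta-O(\sqrt{\eta\ln(1/\eta)})$. The relative approximation theorem for bounded VC dimension [6, 10] gives $R_{\rm lin}=\Omega(\delta\epsilon^2/\ln(2/\delta))$.

In the other direction, a long Reed–Solomon code padded with zero coordinates gives $R_{\rm lin}\le\delta-\eta$. One might expect this Singleton-type bound to be accurate for small $\eta$. We show (Theorem 5) that for each fixed $\delta$,
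$$R_{\rm lin}(\delta,\eta)=\delta-(2+o(1))\,\eta\qquad\text{as }\eta\to0 .$$
The extremal codes are padded Hadamard codes over a field of size roughly $1/\eta$. We also show (Theorem 8) that for $\delta\le2/3$ and all $\epsilon\in(0,1)$,
$$0.3\,\delta\epsilon^2\le R_{\rm lin}(\delta,(1-\epsilon)\delta)\le1.5\,\delta\epsilon^2 .$$

### 1.2 Sparse polynomials

The bounds above use nothing about $C_D$ except its distance, so they require at least $k/\delta$ points. The true dependence on $\delta$ is logarithmic. We show (Theorem 6) that for every $\delta\in(0,1)$,
$$\lim_{\eta\to0}R_{\rm sp}(\delta,\eta)=\frac{1-\delta}{\ln(1/\delta)} .$$
For $\delta\le1/2$ we show (Theorem 9) that $R_{\rm sp}(\delta,(1-\epsilon)\delta)=\Theta(\epsilon^2/\ln(1/\delta))$. Moreover, uniformly in $\epsilon$ as $\delta\to0$,
$$R_{\rm sp}(\delta,(1-\epsilon)\delta)\sim\frac{g(\epsilon)}{\ln(1/\delta)},\qquad g(\epsilon)=\epsilon+(1-\epsilon)\ln(1-\epsilon).$$
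At the noise rate $\delta/16$ of [14], and for small $\delta$, the optimal number of points is therefore about $1.63\,k\ln(1/\delta)$. In both limits the worst case is attained by the set of all monomials up to the degree bound.

Our proofs borrow several ideas. Lemma 4 is a sample compression argument [11], related to sampling with removal [3]. Theorem 6 combines symmetry with the area theorem [1], as is done in [9]. Lemma 7 uses Karger's random contraction [7], which was applied to codes in [8], and weights its steps in the manner of generic chaining [15].

### 1.3 Organization

Section 3 gives the examples behind our upper bounds on the rate. Section 4 matches them for low noise, and Section 5 treats arbitrary noise.

## 2 Notation

- A code $C$ has length $n$ and dimension $k$. The columns of its generator matrix are $v_1,\dots,v_n\in\mathbb F_q^k$, so codewords correspond to linear functionals on $\mathbb F_q^k$.
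- $\mu$ is the uniform measure on $[n]$, and $\mu(f)$ is the mean of a function $f$.
- $S$ consists of $s$ independent samples from $\mu$. We write $N(f)$ for the sum of $f$ over the samples, and $N(X)$ for the number of samples in a set $X$.
- For $A\subseteq[n]$, $\operatorname{rk}A$ is the dimension of the span of $\{v_a:a\in A\}$, and $U(A)$ is the set of $i$ for which $v_i$ lies outside that span.
- $H_Q$ is the $Q$-ary entropy function, and $\varphi(z)=e^z-1-z$. We will use that $\epsilon^2/2\le g(\epsilon)\le\epsilon^2$.
- In the proofs, $o(\cdot)$ and "with high probability" (w.h.p.) refer to $k\to\infty$ with $\delta,\eta,\epsilon$ fixed. The parameters $n$ and $q$ may depend on $k$ arbitrarily.

**Definition 1** *Let $0<\eta<\delta<1$. Then $R_{\rm lin}(\delta,\eta)$ is the supremum of the $R$ with the following property. For every sequence of linear codes of relative distance at least $\delta$ with $k\to\infty$, and every $s\ge k/R$, w.h.p. each nonzero codeword is nonzero on at least $\eta s$ samples. We define $R_{\rm sp}(\delta,\eta)$ in the same way, allowing only the codes $C_D$.*

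The support of a codeword with zero set $A$ is $U(A)$. As in [14, Lemma 1], having relative distance at least $\delta$ is equivalent to
$$\mu(U(A))\ge\delta\quad\text{whenever }\operatorname{rk}A<k. \tag{1}$$

A code is *transitive* if the coordinate permutations preserving it act transitively. For such a code,
$$\mu(U(A))\ge1-\operatorname{rk}A/k\quad\text{for all }A. \tag{2}$$
Indeed, an information set has at most $\operatorname{rk}A$ elements outside $U(A)$. Averaging over the images of one information set under these permutations gives (2).

The restriction of $C_D$ to $\mathbb F_q^*$ is transitive, through the maps $x\mapsto ax$. Since $q\ge k$, it has relative distance at least $\delta-o(1)$, and w.h.p. only $o(s)$ samples from $\mathbb F_q$ equal zero. Our arguments tolerate $o(1)$ changes in $\delta$, $\eta$ and $k/s$. So to bound $R_{\rm sp}$ from below we discard those samples and work with a transitive code.

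## 3 Some codes need many samples

Our first example is a Hadamard code padded with zeros.

**Lemma 2** *Let $Q$ be a prime power with $p=\delta Q/(Q-1)\le1$. Then*
$$R_{\rm lin}(\delta,\eta)\le p\,\bigl(1-H_Q(\eta/p)\bigr).$$

**Proof:** Take every vector of $\mathbb F_Q^k$ as a column, and add zero columns until the length is $\lfloor Q^k/p\rfloor$. The relative distance is at least $\delta$.

W.h.p. the number of samples outside the padding is $m=(p+o(1))s$. Condition on $m$, and choose one nonzero message on each line through the origin. On those $m$ samples, the chosen messages give pairwise independent uniform words of $\mathbb F_Q^m$. Each has weight below $\eta s$ with probability $Q^{-(p(1-H_Q(\eta/p))+o(1))s}$. If $k/s$ tends to a limit above the stated bound, the expected number of such words tends to infinity. By Chebyshev's inequality one exists w.h.p. ■

Extending the field changes neither the distance of a code nor that of its restrictions. So the same example exists over arbitrarily large fields.

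Our second example is the set of all monomials up to the degree bound.

**Lemma 3** *Let $\eta=(1-\epsilon)\delta$ and $\Lambda=\ln(1/\delta)$. Then:*

1. *$R_{\rm sp}(\delta,\eta)\le(1-\delta)/\Lambda$;*
2. *$R_{\rm sp}(\delta,\eta)\le g(\epsilon)/(\Lambda-4\sqrt\Lambda)$ if $\Lambda>16$;*
3. *$R_{\rm sp}(\delta,\eta)\le25\epsilon^2$ if $\delta\le1/2$.*

**Proof:** Let $D=\{0,\dots,\lfloor(1-\delta)q\rfloor\}$ and $s=\lfloor\lambda q\rfloor$, with $\lambda$ fixed and $q\to\infty$. Every set of $\lceil\delta q\rceil$ points is the support of a codeword. Consider the set consisting of the least frequently sampled points.

The empirical distribution of the multiplicities converges in probability to that of a Poisson variable $Y$ of mean $\lambda$. Let $b$ be the average of the quantile function of $Y$ over $[0,\delta]$. W.h.p. our set contains $(\delta b/\lambda+o(1))s$ samples. Hence
$$b<(1-\epsilon)\lambda\quad\Longrightarrow\quad R_{\rm sp}(\delta,\eta)\le(1-\delta)/\lambda. \tag{3}$$

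For part 1, take $\lambda=\Lambda$. Then $\Pr[Y=0]=\delta$, so $b=0$.

For part 2, let $Y'$ be Poisson with mean $\lambda'=(1-\epsilon)\lambda$. Write $\tau=-\ln(1-\epsilon)$ and $g=g(\epsilon)$. Then
$$\Pr[Y=j]=\Pr[Y'=j]\,e^{-\lambda g+\tau(j-\lambda')}.$$
A Poisson variable is at most its mean with probability greater than $1/e$ [16]. With Chebyshev's inequality this gives $\Pr[\lambda'-2\sqrt{\lambda'}\le Y'\le\lambda']\ge1/e-1/4>0.1$. Also $\tau\sqrt{\lambda'}\le\epsilon\sqrt\lambda\le\sqrt{2\lambda g}$. Therefore
$$\Pr[Y\le\lambda']\ge0.1\,e^{-\lambda g-3\sqrt{\lambda g}}.$$
When $\lambda g=\Lambda-4\sqrt\Lambda$, the right side is at least $\delta$. Since $\Pr[Y=0]>0$, we get $b<\lambda'$, and (3) applies.

For part 3 we may assume $\epsilon\le1/5$. Take $\lambda=1/(25\epsilon^2)\ge1$. The second central moment of $Y$ is $\lambda$ and the fourth is at most $4\lambda^2$, so Hölder's inequality gives $\mathbb E|Y-\lambda|\ge\sqrt\lambda/2$. Let $y$ be a median of $Y$. Since $\delta\le1/2$, the number $b$ is at most the average of the quantile function over $[0,1/2]$, which equals $\lambda-\mathbb E|Y-y|$. Thus
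$$b\le\lambda-\tfrac12\,\mathbb E|Y-\lambda|\le\lambda-\sqrt\lambda/4<(1-\epsilon)\lambda ,$$
and (3) applies again. ■

These bounds persist when $k$ is tiny compared with $q$. For a large divisor $m$ of $q-1$, the exponents $j(q-1)/m$ with $0\le j\le(1-\delta)m$ give, on $\mathbb F_q^*$, a repeated Reed–Solomon code of length $m$. The same proof applies to it.

## 4 The examples are optimal for low noise

In this section $\ell=\ln(1/\eta)\ge3$ and $d=\lceil\eta s\rceil$. A nonzero codeword is *light* if it is nonzero on at most $d$ samples. Our goal is to exclude light codewords. The next lemma describes what fresh samples achieve once a basis is available.

**Lemma 4** *Let $B$ be a basis of a finite vector space $V$ with $|B|\le s$. Let $y_1,\dots,y_m$ be independent samples from a distribution $\nu$ on $V$, where $d\le m\le s$, and let $\zeta\in(0,1)$. Except with probability*
$$(es/d)^d\,(2em/d)^d\,\zeta^{m-d}, \tag{4}$$
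*every linear functional $\sigma$ that is nonzero on at most $d$ terms of the list $B,y_1,\dots,y_m$ satisfies $\nu(\ker\sigma)>\zeta$. If $(1-\zeta)m\ge5\ell d$, then (4) is at most $e^{-\ell d}$.*

**Proof:** Suppose $\sigma$ violates the conclusion. Let $B'\subseteq B$ and $I\subseteq[m]$ be the places where it is nonzero. Let $W$ be the span of $B\setminus B'$ and the $y_i$ with $i\notin I$. Then $W\subseteq\ker\sigma$, so $\nu(W)\le\zeta$.

The span of $B\setminus B'$ has codimension $|B'|$. Hence $W$ is spanned by $B\setminus B'$ and $\{y_j:j\in J\}$ for some $J\subseteq[m]\setminus I$ with $|J|\le|B'|$. In particular $|I|+|J|\le d$.

There are at most $(es/d)^d(2em/d)^d$ triples $(B',I,J)$. Fix one and reveal the $y_j$ with $j\in J$, which determines $W$. If $\nu(W)\le\zeta$, the samples indexed outside $I\cup J$ all fall in $W$ with probability at most $\zeta^{m-d}$. This proves (4).

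For the last claim, the number of triples is at most $(2e^2/\eta^2)^d\le e^{3\ell d}$, while $\zeta^{m-d}\le e^{-4\ell d}$. ■

**Theorem 5** *For every $\delta\in(0,1)$ and all sufficiently small $\eta>0$,*
$$\bigl|R_{\rm lin}(\delta,\eta)-(\delta-2\eta)\bigr|\le4\eta\,\frac{\ln\ell}{\ell}.$$

**Proof:** For the upper bound, apply Lemma 2 with $Q$ a power of two in $[\ell/\eta,2\ell/\eta)$. Then $p\le\delta+2\eta/\ell$, and
$$pH_Q(\eta/p)\ge\eta\,\frac{\ln(Q-1)+\ln(\delta/\eta)}{\ln Q}\ge\eta\left(2-\frac{\ln\ell+O_\delta(1)}{\ell}\right).$$

For the lower bound, put $\gamma=2\ln\ell/\ell$ and assume $k\le(\delta-(2+2\gamma)\eta)s$. If the rank of the sample becomes full early, Lemma 4 finishes the proof at once. If it becomes full late, we will find one set $U$ that nearly coincides with the support of every light codeword, and then apply Lemma 4 inside $U$.

Extend $S$ to an infinite sequence of samples. Let $A_t$ be the set of the first $t$ samples, let $u_t=\mu(U(A_t))$, and let $T$ be the first time at which $\operatorname{rk}A_t=k$. The process $\operatorname{rk}A_t-\sum_{j<t}u_j$ is a martingale with bounded increments. So w.h.p.
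$$\operatorname{rk}A_t=\sum_{j<t}u_j+o(s)\quad\text{for all }t\le s. \tag{5}$$
By (1) we have $u_j\ge\delta$ for $j<T$. Hence $T\le k/\delta+o(s)$, and
$$\delta(s-T)\ge(2+2\gamma)\eta s-o(s). \tag{6}$$

*Step 1: the rank becomes full early.* Let $m_1=\lceil5\ell d/\delta\rceil$. Apply Lemma 4, with $\zeta=1-\delta$, to a basis chosen among the first $T$ sampled columns and to the next $m_1$ sampled columns. W.h.p., if $T+m_1\le s$ then there is no light codeword. From now on assume $T>s-m_1$.

*Step 2: the set $U$.* Let $t_0=\lfloor s/2\rfloor$, which is less than $T$ for small $\eta$, and let $U=U(A_{t_0})$. The $u_j$ are non-increasing, so (5) gives
$$\delta s\ge k\ge t_0(\mu(U)-\delta)+\delta T-o(s).$$
Thus $\delta\le\mu(U)\le\delta+10\eta\ell+o(1)$.

*Step 3: light codewords nearly fill $U$.* Let $V$ be the span of the first $t_0$ sampled columns, and choose a basis of $V$ among them. Apply Lemma 4 with $1-\zeta=11\eta\ell$ to the next $s-t_0$ sampled columns, replacing each column outside $V$ by zero. W.h.p. the support $X$ of every light codeword satisfies $\mu(X\setminus U)<11\eta\ell$. Since $\mu(X)\ge\delta$,
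$$\mu(U\setminus X)=\mu(U)-\mu(X)+\mu(X\setminus U)\le22\eta\ell. \tag{7}$$

*Step 4: sampling inside $U$.* Condition on the first $T$ samples. The later samples that land in $U$ are independent and uniform on $U$. By (6), w.h.p. at least $m=\lceil(2+\gamma)d\rceil$ of them occur by time $s$. Apply Lemma 4 to the first $m$ of them, with the basis from Step 1 and $\zeta=22\eta\ell/\delta$. The bound (4) is at most
$$\bigl(8e^2\,\eta^{-1}\zeta^{1+\gamma}\bigr)^d=\exp\bigl(-d\,[(1-\gamma)\ln\ell-O_\delta(1)]\bigr),$$
which tends to zero when $\eta$ is small enough. So w.h.p. every light codeword has $\mu(U\setminus X)>\zeta\mu(U)\ge22\eta\ell$. This is incompatible with (7), so w.h.p. no light codeword exists. ■

### 4.1 Sparse polynomials

In the padded Hadamard code, the probability that a sample raises the rank stays near $\delta$ from the start. In a transitive code it starts at one and cannot fall too quickly.

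**Theorem 6** *For every $\delta\in(0,1)$, $\ \lim_{\eta\to0}R_{\rm sp}(\delta,\eta)=(1-\delta)/\ln(1/\delta)$.*

**Proof:** Write $R_0=(1-\delta)/\ln(1/\delta)=\int_0^1\delta^y\,dy$. The upper bound is part 1 of Lemma 3.

For the lower bound, fix $R<R_0$, and fix $\beta>0$ with $R<(1-3\beta)R_0$. Consider a transitive code of relative distance at least $\delta-o(1)$ with $k\le Rs$.

Let the samples arrive as a Poisson process of rate one, and let $P_t$ be the set sampled by time $t$. By transitivity, $h(t)=\Pr[i\in U(P_t)]$ does not depend on $i$. Hence
$$\frac{d}{dt}\,\mathbb E\operatorname{rk}P_t=\mathbb E\,\mu(U(P_t))=h(t).$$

We use the following inequality [4, Theorem 2.38]. Let $\Pr_p$ denote the law of a random subset of a finite set that contains each element independently with probability $p$. Then $\Pr_{p^a}[E]\le\Pr_p[E]^a$ for every increasing event $E$ and every $a\ge1$.

The complement of $P_t$ has law $\Pr_p$ with $p=e^{-t/n}$, and the event $i\in U(P_t)$ is increasing in that complement. So $h(yt)\ge h(t)^y$ for $0<y\le1$. At $t=(1-3\beta)s$ we obtain
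$$\int_0^1h(t)^y\,dy\le\frac{\mathbb E\operatorname{rk}P_t}{t}\le\frac{R}{1-3\beta}<\int_0^1\delta^y\,dy .$$
Thus $h(t)\le\delta_1$ for a constant $\delta_1<\delta$. On the other hand, (1) gives $h(t)\ge(\delta-o(1))\Pr[\operatorname{rk}P_t<k]$. So $P_t$ has full rank with probability bounded away from zero.

W.h.p. at most $(1-2\beta)s$ samples arrive by time $t$. Hence the first $\lfloor(1-2\beta)s\rfloor$ samples also have full rank with probability bounded away from zero. Changing one sample changes the rank by at most one. By the bounded differences inequality, their rank is therefore $k-o(s)$ w.h.p. By (1), the next $\lfloor\beta s\rfloor$ samples complete a basis w.h.p.

Finally, apply Lemma 4 to this basis and the remaining samples, with $1-\zeta=\delta/2$. It excludes light codewords w.h.p. as soon as $\eta\ell<\beta\delta/10$. ■

## 5 Arbitrary noise

We first reduce to codes of length at most $s^3$. Assume $k\le s$, and draw a preliminary sample $S'$ of size $s^3$. There are $e^{O(s\ln s)}$ sets $A$ of at most $k$ positions of $S'$. For each of them, apply Hoeffding's inequality to the other positions. Except with probability $e^{-s^2}$, the fraction of $S'$ lying in $U(A)$ is at least $\mu(U(A))-2s^{-1/2}$.

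So w.h.p. the restriction to $S'$ has dimension $k$ and inherits (1), and also (2) if the code is transitive, up to an additive $o(1)$. Now draw $s$ random positions of $S'$. They are distinct w.h.p., and conditioned on this they form a sample distributed as $S$. We may therefore assume $n\le s^3$.

The next lemma approaches the support of a codeword through a decreasing chain of sets $U(A)$. Late steps of the chain can be very expensive to describe, but they move little measure. We discount each step by its cost, and so the field size never appears.

**Lemma 7** *Fix $c\in(0,1)$ and $\theta\ge0$. Consider a code of relative distance at least $\delta-o(1)$ with $k\le s$ and $n\le s^3$. W.h.p. the following holds for the support $X$ of every nonzero codeword, where $w=\mu(X)$. There are coordinates $a_1,\dots,a_r$, with $r\le k$, such that*
$$c\,(ws-N(X))\le\sum_{j<r}\frac{L_j}{\max(\theta,L_j)}+ws\left(\frac{\varphi(-c\theta)}{\theta}+\int_\theta^\infty\frac{\varphi(cy)}{y}\,e^{-y}\,dy\right)+o(s). \tag{8}$$
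*Here $U_0=[n]$, $U_j=U(\{a_1,\dots,a_j\})$ for $j\ge1$, and $u_j=\mu(U_j)$. For $j<r$ we have $u_j>w$ and $L_j=\ln\frac{u_j}{u_j-w}$. When $\theta=0$, the term $\varphi(-c\theta)/\theta$ is read as zero.*

**Proof:** Fix a value $w\in\{1/n,\dots,1\}$. A *path* is a sequence $a=(a_1,\dots,a_i)$ with $1\le i\le k$, such that $a_{j+1}\in U_j$ and $u_j>w$ for $j<i$, and $u_i\ge w$. For a path, set
$$M_j=\max(\theta,L_j),\qquad f_j=\frac{w}{u_j}\mathbf 1_{U_j},\qquad G_a=c\sum_{j<i}M_j(f_j-f_{j+1}),$$
$$\psi(a)=\ln\mu(e^{G_a}),\qquad\pi(a)=\prod_{j<i}|U_j|^{-1}.$$
None of these depends on $S$. The weights $\pi(a)$ of the paths of a given length sum to at most one, and $\mathbb E\,e^{N(G_a)-s\psi(a)}=1$. So
$$Z=\sum_w\sum_a\pi(a)\,e^{N(G_a)-s\psi(a)}$$
has mean at most $nk\le s^4$, and $Z\le s^5$ w.h.p. Fix a sample for which this holds.

*Choosing the path.* Call a path *bad* if
$$N(G_a)-s\psi(a)>\sum_{j<i}L_j+6\ln s .$$
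The lemma is trivial for $X=[n]$. Given any other support $X$, choose $a_{j+1}$ uniformly from $U_j\setminus X$ until $U_j=X$. All chosen columns lie in the kernel of the codeword's functional, so $U_j\supseteq X$ throughout. Every step after the first raises the rank, and the kernel has dimension $k-1$, so the process stops within $k$ steps.

The process passes through a given path $a$ with probability at most $\pi(a)\exp(\sum_{j<i}L_j)$. It therefore meets a bad path with probability at most $s^{-6}Z<1$. Fix an outcome $(a_1,\dots,a_r)$ with no bad prefix.

Let $\psi_j=\psi(a_1,\dots,a_{j+1})-\psi(a_1,\dots,a_j)$, where the empty sequence has $\psi=0$. Every partial sum of the numbers
$$cM_j\,N(f_j-f_{j+1})-s\psi_j-L_j$$
is at most $6\ln s$. The weights $1/M_j$ are non-increasing, and $M_0\ge L_0\ge w$. Also $N(f_0)=ws$ and $N(f_r)=N(X)$. Summation by parts with these weights gives
$$c\,(ws-N(X))\le\sum_{j<r}\frac{L_j}{M_j}+s\sum_{j<r}\frac{\psi_j}{M_j}+\frac{6\ln s}{w}. \tag{9}$$
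It remains to bound $\sum_j\psi_j/M_j$.

*Steps with $L_j<\theta$.* These form an initial segment $j<j_0$, on which $M_j=\theta$. Their $\psi_j$ sum to $\ln\mu(e^{c\theta(w-f_{j_0})})$. The function $f_{j_0}$ takes values in $[0,1]$ and has mean $w$. By convexity, the sum is at most $c\theta w-w(1-e^{-c\theta})=w\varphi(-c\theta)$. So these steps contribute at most $w\varphi(-c\theta)/\theta$.

*Steps with $L_j\ge\theta$.* Put $x_j=1-w/u_j$, so that $L_j=\ln(1/x_j)$. Let $G=G_{(a_1,\dots,a_j)}$ and $F=cL_j(f_j-f_{j+1})$. The function $G$ has mean zero, so $\mu(e^G)\ge1$, and it equals a non-positive constant on $U_j$. The function $F$ is supported on $U_j$, has mean zero, and is at most $cL_j$. Since $\varphi(z)/z^2$ is increasing,
$$\psi_j\le\mu(\varphi(F))\le\varphi(cL_j)\,\mu\bigl((f_j-f_{j+1})^2\bigr)=w\,\varphi(cL_j)\,(x_j-x_{j+1}).$$
The function $\varphi(cy)/y$ is increasing for $y>0$. So these steps contribute at most
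$$w\int_0^{e^{-\theta}}\frac{\varphi(c\ln(1/x))}{\ln(1/x)}\,dx=w\int_\theta^\infty\frac{\varphi(cy)}{y}\,e^{-y}\,dy .$$
Substituting both bounds in (9) proves (8). ■

**Theorem 8** *Let $\delta,\epsilon\in(0,1)$. Then*
$$R_{\rm lin}(\delta,(1-\epsilon)\delta)\ge\delta\,(\epsilon-\ln(1+\epsilon))\ge0.3\,\delta\epsilon^2 .$$
*If $\delta\le2/3$, then also $R_{\rm lin}(\delta,(1-\epsilon)\delta)\le1.5\,\delta\epsilon^2$.*

**Proof:** Apply Lemma 7 with $\theta=0$ and $c=\epsilon/(1+\epsilon)$. The sum in (8) is at most $k$, and the integral equals $-\ln(1-c)-c$. Since $w\ge\delta-o(1)$, a support with $N(X)<(1-\epsilon)\delta s$ would give
$$k+o(s)\ge ws\,\bigl(c\epsilon+c+\ln(1-c)\bigr)=ws\,(\epsilon-\ln(1+\epsilon)).$$
This proves the first inequality. The second holds because $(\epsilon-\ln(1+\epsilon))/\epsilon^2\ge1-\ln2$.

For the upper bound, Lemma 2 with $Q=3$ gives $R_{\rm lin}\le1.5\,\delta\rho(\epsilon)$, where $\rho(\epsilon)=1-H_3(\frac23(1-\epsilon))$. We have $\rho(0)=\rho'(0)=0$, and $\rho''$ is convex. Hence
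$$\rho(\epsilon)/\epsilon^2=\int_0^1(1-t)\rho''(t\epsilon)\,dt$$
is convex in $\epsilon$. Its limits at $0$ and $1$ are $1/\ln3$ and $1$, so $\rho(\epsilon)\le\epsilon^2$. ■

### 5.1 Sparse polynomials

For a transitive code, (2) makes most steps of the chain cheap.

**Theorem 9** *Let $0<\delta\le1/2$, $\epsilon\in(0,1)$ and $\Lambda=\ln(1/\delta)$. Then $R_{\rm sp}(\delta,(1-\epsilon)\delta)=\Theta(\epsilon^2/\Lambda)$. As $\delta\to0$,*
$$R_{\rm sp}(\delta,(1-\epsilon)\delta)=\bigl(1+O(\Lambda^{-1/2})\bigr)\,\frac{g(\epsilon)}{\Lambda}.$$
*All implied constants are absolute.*

**Proof:** The upper bounds follow from Lemma 3, using part 2 when $\Lambda\ge25$ and part 3 otherwise.

For the lower bounds, apply Lemma 7 with $\theta\ge2$ and $c=\tau/\theta$, where $0<\tau\le\theta/2$. By (2) we have $u_j\ge1-j/k-o(1)$. This lower bound is at most $2w$ for at most $(2w+o(1))k$ indices $j$, and each of them contributes at most $1$ to the sum in (8). For the other indices we use $L_j\le w/(u_j-w)$ and compare with an integral. This gives
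$$\sum_{j<r}\frac{L_j}{\max(\theta,L_j)}\le2wk+\frac{wk}{\theta}\ln\frac1w+o(s).$$
Since $\varphi(z)\le z^2e^z/2$ for $z\ge0$, and $c\le1/2$,
$$\theta\int_\theta^\infty\frac{\varphi(cy)}{y}\,e^{-y}\,dy\le\theta c^2(\theta+2)\,e^{-\theta/2}\le2\tau^2e^{-\theta/2}.$$
Suppose a support has $N(X)<(1-\epsilon)\delta s$. Multiplying (8) by $\theta/w$, and using $w\ge\delta-o(1)$, we get
$$\tau\epsilon s\le k(\Lambda+2\theta)+s\bigl(\varphi(-\tau)+2\tau^2e^{-\theta/2}\bigr)+o(s).$$
Consequently
$$R_{\rm sp}(\delta,(1-\epsilon)\delta)\ge\frac{\tau\epsilon-\varphi(-\tau)-2\tau^2e^{-\theta/2}}{\Lambda+2\theta}. \tag{10}$$
With $\theta=8$ and $\tau=\epsilon$, the right side is at least $0.46\,\epsilon^2/(\Lambda+16)$. This proves the first claim.

For the second, take $\theta=\sqrt\Lambda$ and $\tau=\min(-\ln(1-\epsilon),\theta/2)$. If $\tau=-\ln(1-\epsilon)$, then $\tau\epsilon-\varphi(-\tau)=g(\epsilon)$. Otherwise $1-\epsilon\le e^{-\theta/2}$, and
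$$\tau\epsilon-\varphi(-\tau)=1-e^{-\tau}-\tau(1-\epsilon)\ge\bigl(1-\theta e^{-\theta/2}\bigr)\,g(\epsilon).$$
In both cases $\tau\le\theta\epsilon$, so $2\tau^2e^{-\theta/2}\le4\theta^2e^{-\theta/2}g(\epsilon)$. Thus (10) is at least $(1-O(\Lambda^{-1/2}))\,g(\epsilon)/\Lambda$. ■

## 6 Conclusions

We found the optimal constants in the restriction and interpolation theorems of [14] in the limit of low noise and, for polynomials, in the limit of small $\delta$. For $\delta\le1/2$ we found both rates within absolute constant factors at every noise level. The exact rates at fixed $\delta$ and $\eta$ remain open.

- Is $R_{\rm lin}(\delta,\eta)$ equal to the infimum over $Q$ of the bound in Lemma 2, at least for $\delta\le2/3$? In that range, as $\epsilon\to0$, our proofs place $R_{\rm lin}/(\delta\epsilon^2)$ between $1/2$ and $3/(2\ln3)$.
- The set of all monomials is not the worst case at every noise level. For $\delta=1/2$, the computation in Lemma 3 with $\lambda=0.9$ shows that it has relative distance above $0.1$ at rate $5/9$. But for $q=2^k$ and $D=\{1,2,4,\dots,q/2\}$, the trace polynomials in $C_D$ form a binary Hadamard code. Hence $R_{\rm sp}(1/2,0.1)\le1-H_2(0.1)<0.532$. Which sets of monomials are extremal at intermediate noise?
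- The example behind Theorem 5 needs a subfield of size roughly $1/\eta$. We do not know whether the coefficient $2$ is necessary over prime fields whose size grows with $k$.
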